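# A Sharp Bound for Nested Bundling of Products with Non-Additive Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how much profit a multi-product monopolist can lose by offering only nested bundles. Types are one-dimensional, higher types value every upgrade more, and customers may combine offers. With zero production costs, the best nested menu earns at least a share $0.4815\ldots$ of the profit of any finite menu, lotteries included. This share is exact as the number of products grows, even under single-peaked profits and even against separate sales. I also (i) find the exact share against menus with any given minimum profit margin; and (ii) show that the share becomes exponentially small in the number of products if margins are unrestricted or offers cannot be combined.

## 1 Introduction

Ghili (2023) shows that, with monotone preferences and single-peaked profits, a comparison of sales volumes decides whether a monopolist should offer only the grand bundle. When the products come in a fixed order, as units of one good do, he goes further: repeating the comparison builds the whole optimal tariff, one upgrade at a time. For general products this procedure yields a *nested* menu, in which each bundle contains the previous one. He remarks that such a menu need not be optimal. I ask how far any method of this kind can be pushed: what share of the attainable profit can a nested menu secure?

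I keep a feature of Ghili's model that turns out to be decisive, namely that a customer may buy several offers and consume their union. I also assume that higher types value every upgrade more. With zero costs, the best nested menu then earns at least the share

$$\max_{a>0}\frac{1-a}{\ln(1+1/a)}=0.4815\ldots$$

of the profit of any finite menu, however many products there are. The main work is to construct markets showing that this number cannot be raised. They satisfy Ghili's monotonicity and quasi-concavity conditions for every pair of nested bundles. Yet, with enough products, simply selling each product separately earns more than twice as much as every nested menu. With positive costs I obtain an equally sharp share, which depends only on the lowest profit margin on the competing menu.

Section 2 places the result in the literature. Section 3 states it, and Section 4 proves it. Section 5 examines the role of each assumption and returns to non-linear pricing. Section 6 lists open questions, and the appendix proves a supplementary result.

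## 2 Related Literature

Work on bundling with non-additive values has mainly sought conditions under which a simple menu is exactly optimal. Haghpanah and Hartline (2021) and Ghili (2023) do so for pure bundling. The closest successor is Yang (2025). He orders bundles by inclusion and sales volume, and shows under quasi-concavity that nested bundling is optimal when the undominated bundles are nested. Yang (2026) gives conditions that do not depend on the type distribution, and Feng (2026) gives conditions under which the optimal menu branches like a tree. Bergemann et al. (2022) study nested menus under additive values. To my knowledge, the worst-case loss from nesting when such conditions fail has not been determined.

A second literature studies "buy-many" mechanisms, in which customers can combine offers. Building on Briest et al. (2015), Chawla, Teng and Tzamos (2019) show that separate sales of $n$ products earn a share of order $1/\log n$ of the optimal revenue for arbitrary types. They also show that no class of mechanisms with short descriptions achieves a better order. Chawla et al. (2022) obtain the share $1/5.4$ for unit-demand customers when the *products* are totally ordered. Here the *types* are ordered, the products are not, and the constant is exact.

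Several of my tools are borrowed. Writing profit as a sum over upgrades is standard (Wilson, 1993; Johnson and Myatt, 2003). So is the randomly shifted geometric grid (e.g., Kao, Reif and Tate, 1996). The examples use a nearly equal-revenue distribution, and the one in the appendix adapts the widely separated bundle prices of Hart and Nisan (2019).

## 3 Main Result

### 3.1 Setup and Notations

The model is Ghili's, with lotteries added. A bundle is a set $b\subseteq\bar b=\{1,\dots,n\}$. Customers have total mass one, and their types $t\in[0,1]$ follow an atomless distribution $F$. Type $t$ values $b$ at $v(b,t)$, with $v(\emptyset,t)=0$. A unit of product $i$ costs $c_i\ge0$, and $c(b)=\sum_{i\in b}c_i$.

A *menu* $\mathcal M$ is a finite list of entries, possibly with repetitions. Each entry is a lottery over bundles together with a non-negative price. A customer buys any subset of the list, the lotteries are resolved independently, and she receives the union of the outcomes. She maximizes expected value minus payment, and ties go in the firm's favor. The firm bears the cost of every unit it delivers, including duplicates. Its expected profit is $\pi(\mathcal M)$.

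**Definition 1.** A menu is *nested* if its entries are deterministic bundles $b_1\subsetneq\dots\subsetneq b_J$. The supremum of profit over nested menus is $\pi^{\rm nest}$. A menu involves *separate sales* if its entries are $\{1\},\dots,\{n\}$.

**Definition 2.** A menu has *margin at least* $\mu\in(0,1]$ if, for every entry, price minus expected cost is at least $\mu$ times the price.

With zero costs, every menu has margin 1. Finally, for $b\subseteq b'$, the profit from selling the upgrade from $b$ to $b'$ to all types above $t$ is

$$\pi_{b,b'}(t)=(1-F(t))\,\big[v(b',t)-v(b,t)-c(b'\setminus b)\big].$$

### 3.2 Assumptions and the Bound

**Assumption 1 (Monotone upgrades).** For all $b\subseteq b'$, the upgrade value $v(b',t)-v(b,t)$ is non-negative and weakly increasing in $t$.

**Assumption 2 (Regularity).** Types are uniform. For all $b\subsetneq b'$, the upgrade value is continuously differentiable and strictly increasing in $t$. Moreover, there is $t^*\in(0,1)$ such that the derivative of $\pi_{b,b'}$ is positive on $(0,t^*)$ and negative on $(t^*,1)$.

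Together these imply the two assumptions of Ghili's main theorem, which concern only the pairs with $b=\emptyset$ or $b'=\bar b$. Define

$$\rho(\mu)=\max_{a>0}\ \frac{1-a/\mu}{\ln(1+1/a)}. \tag{1}$$

The maximum is attained at some $a\in(0,\mu)$. Since $\ln(1+1/a)\ge 1/(1+a)$, we have $0<\rho(\mu)<1$.

**Theorem 1.** *Fix $\mu\in(0,1]$.*

*(i) Under Assumption 1, every menu $\mathcal M$ with margin at least $\mu$ satisfies*
$$\pi^{\rm nest}\ge\rho(\mu)\,\pi(\mathcal M).$$

*(ii) Conversely, for every $n\ge2$ there is a market with $n$ products that satisfies Assumptions 1 and 2, and a separate-sales menu $\mathcal M$ with margin $\mu$ and positive profit, such that*
$$\pi^{\rm nest}\le\Big(\rho(\mu)+O\big(\sqrt{(\ln n)/n}\big)\Big)\,\pi(\mathcal M).$$
*For $\mu=1$ this market has zero costs.*

Some rounded values of the share are:

| Margin $\mu$ | 1 | 0.8 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
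| Share $\rho(\mu)$ | 0.482 | 0.428 | 0.344 | 0.265 | 0.203 |

## 4 Proof of Theorem 1

Both parts use the following description of nested menus.

**Lemma 1.** *(a) Under Assumption 1, for all $\emptyset=b_0\subseteq b_1\subseteq\dots\subseteq b_J$ and $t_1\le\dots\le t_J$,*
$$\pi^{\rm nest}\ge\sum_{j=1}^J\pi_{b_{j-1},b_j}(t_j).$$
*(b) Under Assumptions 1 and 2, the profit of each nested menu is at most one such sum, with all inclusions strict.*

**Proof of Lemma 1.** (a) Price $b_j$ at $\sum_{i\le j}[v(b_i,t_i)-v(b_{i-1},t_i)]$. These prices are non-negative, so no customer gains from buying more than one entry. By Assumption 1, the $i$-th upgrade weakly benefits the types $t\ge t_i$ and weakly harms the others. Hence it is optimal for type $t$ to take exactly the upgrades with $t_i\le t$. These choices yield the stated profit, and tie-breaking can only raise it.

(b) A customer who buys several entries of a nested menu benefits only from the largest. The others must be free, and dropping them cannot hurt the firm. So suppose each customer buys at most one entry. Because upgrade values are strictly increasing, higher types buy weakly larger bundles.

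Let $b_1\subsetneq\dots\subsetneq b_J$ be the non-empty bundles bought by a positive mass of types. Let $p_j$ be the price of $b_j$, with $p_0=0$, and let $t_j$ be the infimum of its buyers. Profit equals
$$\sum_j(1-t_j)\,[p_j-p_{j-1}-c(b_j\setminus b_{j-1})].$$
Buyers of $b_j$ weakly prefer it to $b_{j-1}$. By continuity, $p_j-p_{j-1}\le v(b_j,t_j)-v(b_{j-1},t_j)$. **Q.E.D.**

**Proof of part (i).** Fix a menu with margin at least $\mu$. Let $\beta(t)$ be the set of entries that type $t$ buys, $p(t)$ her payment, and $y(t)$ the firm's expected profit from her. Then $0\le p(t)\le y(t)/\mu$.

**Lemma 2.** *For all $t_1\le\dots\le t_J$ and all numbers $y_j\in[0,y(t_j)]$,*
$$\pi^{\rm nest}\ge\sum_{j=1}^J(1-F(t_j))\Big(y_j-\frac1\mu\sum_{i<j}y_i\Big).$$

**Proof of Lemma 2.** First let $y_j=y(t_j)$ for all $j$. Resolve every lottery on the menu once. Let $A_j$ be the random bundle delivered by $\beta(t_j)$, and let $B_j=A_1\cup\dots\cup A_j$, with $B_0=\emptyset$.

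Type $t_j$ could have bought $\beta(t_1)\cup\dots\cup\beta(t_{j-1})$. This would have given her $B_{j-1}$ for at most $\sum_{i<j}p(t_i)$. Since she chose $\beta(t_j)$, and $A_j\subseteq B_j$,
$$\mathbb E\big[v(B_j,t_j)-v(B_{j-1},t_j)\big]\ge p(t_j)-\sum_{i<j}p(t_i).$$
Also $\mathbb E\,c(B_j\setminus B_{j-1})\le\mathbb E\,c(A_j)\le p(t_j)-y(t_j)$. Apply Lemma 1(a) to each realization of the chain $(B_j)$ and take expectations. The claim follows from $p(t_i)\le y(t_i)/\mu$.

For general $y_j$, keep each index $j$ independently with probability $\alpha_j\in[0,1]$, where $\alpha_jy(t_j)=y_j$. Apply the first case to the kept indices and take expectations. This gives the lower bound
$$\sum_j(1-F(t_j))\Big(y_j-\frac{\alpha_j}{\mu}\sum_{i<j}y_i\Big),$$
which is at least the one claimed. **Q.E.D.**

Let $S(y)$ be the mass of types with $y(t)\ge y$. Let $a$ attain the maximum in (1), put $r=1+1/a$, and fix $u\in[0,1)$. Take finitely many levels $y_1<\dots<y_J$ from the grid $\{r^{l+u}:l\in\mathbb Z\}$, each with $S(y_j)>0$. Then $\sum_{i<j}y_i\le y_j/(r-1)=ay_j$.

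Since $F$ is continuous, for any $\epsilon>0$ there are types $t_j$ with $y(t_j)\ge y_j$ and $1-F(t_j)\ge S(y_j)-\epsilon$. Replacing $t_j$ by $\min_{i\ge j}t_i$ preserves both properties and orders the types. Lemma 2 gives
$$\pi^{\rm nest}\ge(1-a/\mu)\sum_j y_j\,(S(y_j)-\epsilon).$$
Let $\epsilon\to0$, exhaust the grid, and integrate over $u$. We obtain
$$\pi^{\rm nest}\ge\Big(1-\frac a\mu\Big)\int_0^1\sum_{l\in\mathbb Z}r^{l+u}S(r^{l+u})\,du=\frac{1-a/\mu}{\ln r}\int_0^\infty S(y)\,dy=\rho(\mu)\,\pi(\mathcal M).$$
This proves part (i). **Q.E.D.**

**Proof of part (ii).** I first construct values net of cost, $w(b,z)$, for a rescaled type $z\ge0$. I then bound the profit from each upgrade, smooth the values, and compare the two ways of selling.

Write $\rho=\rho(\mu)$ and $\kappa=1/\mu-1$. Apart from $0<\rho<1$, the only property of $\rho$ that I need is
$$1-(1+\kappa)a\le\rho\ln(1+1/a)\qquad\text{for all }a>0. \tag{2}$$

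Give the products weights $0<x_1<\dots<x_n$ and costs $c_i=\kappa x_i$. For a non-empty bundle $b$, let $P$ be its total weight and $m$ its largest weight. For $P,z>0$, define
$$g(P,z)=\begin{cases}\rho z\,\big(1+\ln\frac{P}{\rho z}\big)&\text{if }z\le P/\rho,\\[2pt] P&\text{if }z\ge P/\rho.\end{cases}$$
This function is homogeneous of degree one and concave in $z$. With $\ln^+=\max\{\ln,0\}$, it satisfies
$$\frac{\partial g}{\partial z}=\rho\ln^+\frac P{\rho z},\qquad 0<\frac{\partial g}{\partial P}\le\frac{\rho z}{P}. \tag{3}$$

Let $\theta$ solve $g(\theta,1)+\kappa(\theta-1)=1$. The left side is strictly increasing in $\theta$. At $\theta=1$ it equals $\rho(1+\ln(1/\rho))<1$. At $\theta=1+\rho$ it equals $(1+\kappa)\rho+\rho\ln(1+1/\rho)$, which is at least 1 by (2) with $a=\rho$. Therefore
$$1<\theta\le1+\rho. \tag{4}$$

Call $b$ *diffuse* if $P\ge\theta m$, and *concentrated* otherwise. Put $K=\max\{m,P/\theta\}$. Since $1\le P/K\le\theta$, the definition of $\theta$ gives
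$$g(P,K)\le K-\kappa(P-K)\le P,$$
with equality on the left exactly when $b$ is diffuse. The function $\tau\mapsto\rho\tau+\rho K\ln\frac P{\rho\tau}$ rises strictly from $g(P,K)$ to $P$ on $[K,P/\rho]$. Hence there is a unique $\tau\in[K,P/\rho]$ such that
$$\rho\tau+\eta K=K-\kappa(P-K),\qquad\text{where }\eta=\rho\ln\frac P{\rho\tau}. \tag{5}$$
If $b$ is diffuse, then $\tau=K$. Equation (5) also shows that $0\le\eta<1$.

Set $w(\emptyset,z)=0$ and, for non-empty $b$,
$$w(b,z)=\begin{cases}z-\kappa(P-K)&\text{if }0\le z\le K,\\ \rho\tau+\eta z&\text{if }K\le z\le\tau,\\ g(P,z)&\text{if }z\ge\tau.\end{cases}$$
The middle piece is the tangent to $g(P,\cdot)$ at $\tau$. Thus $w(b,\cdot)$ is continuous and concave. Its right derivative is
$$s(b,z)=1\ \text{ for }z<K,\qquad s(b,z)=\rho\ln^+\frac{P}{\rho\max\{z,\tau\}}\ \text{ for }z\ge K.$$
It follows that
$$w(b,z)\le\min\{z,P\},\qquad w(b,z)=P\ \text{ for }z\ge P/\rho,\qquad w(b,z)\ge g(P,z)\ \text{ for }z\ge K. \tag{6}$$
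For a single product, $K=P=x_i$ and $\tau=x_i/\rho$, so $w(\{i\},z)=\min\{z,x_i\}$.

Now take $\emptyset\ne b\subsetneq b'$, and mark the quantities belonging to $b'$ with primes. Then $P<P'$ and $K\le K'$, and exactly one of three cases holds.

- **Case 1:** $b'$ is diffuse. Then $\tau'=K'$.
- **Case 2:** $b'$ is concentrated and $m<m'$. Then $K'=m'$ and $P\le P'-K'<(\theta-1)K'\le\rho K'$, by (4). So $w(b,z)=P$ for all $z\ge K'$.
- **Case 3:** $b'$ is concentrated and $m=m'$. Then $K=K'=m$.

**Lemma 3.** *For all $b\subsetneq b'$, the difference $\Delta(z)=w(b',z)-w(b,z)$ has the following properties:*

*(a) $-c(b'\setminus b)\le\Delta(0)\le0$;*

*(b) $\Delta$ is a positive constant for large $z$;*

*(c) $\Delta(z)=\Delta(0)+\int_0^z d$, where the function $d$ is bounded, non-negative and quasi-concave.*

**Proof of Lemma 3.** Put $P=K=m=0$ for the empty bundle. Both $K$ and $P-K=\min\{P-m,\ P(1-1/\theta)\}$ are weakly increasing under inclusion. Since $w(b,0)=-\kappa(P-K)$ and $c(b)=\kappa P$, this gives (a). Part (b) follows from (6).

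For (c), let $d=s(b',\cdot)-s(b,\cdot)$. If $b=\emptyset$, then $d$ is non-negative and weakly decreasing. So let $b\ne\emptyset$. Then $d$ vanishes at $0$ and for large $z$, so quasi-concavity will imply non-negativity.

The function $s(b',\cdot)$ is constant on each of $[0,K')$ and $[K',\tau']$. Hence $d$ is weakly increasing on each of these intervals. On $[\tau',P'/\rho]$, the function $s(b',\cdot)$ falls at rate $\rho/z$, while $s(b,\cdot)$ is continuous and falls at rate at most $\rho/z$. Both vanish afterwards. Hence $d$ is weakly decreasing on $[\tau',\infty)$.

It remains to exclude a drop at $K'$ followed by a rise. In Case 1 we have $K'=\tau'$, and in Case 2 the function $d$ is constant on $[K',\tau']$. In both cases $d$ is weakly decreasing on $[K',\infty)$, as needed.

In Case 3, $d=0$ on $[0,K)$ and $d(K)=\eta'-\eta$. So it suffices to show that $\eta'\ge\eta$. Equation (5) for the two bundles reads
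$$Pe^{-\eta/\rho}+\eta K+\kappa P=(1+\kappa)K=P'e^{-\eta'/\rho}+\eta'K+\kappa P'.$$
The function $h\mapsto Pe^{-h/\rho}+hK$ is weakly decreasing for $h\le\eta$, because its derivative there is at most $K-\tau\le0$. If $\eta'<\eta$, this fact and $P'>P$ would make the right side strictly larger than the left. **Q.E.D.**

The next lemma is the purpose of the construction. It bounds each upgrade by a quantity that telescopes along any chain.

**Lemma 4.** *For all $\emptyset\ne b\subsetneq b'$ and $z\ge0$,*
$$w(b',z)\le w(b,z)+\rho z\ln(P'/P).$$

**Proof of Lemma 4.** The right side is concave in $z$, and the left side is affine on $[0,K']$ and on $[K',\tau']$. It is therefore enough to check $z=0$, $z\ge\tau'$ and $z=K'$.

The inequality at $z=0$ is Lemma 3(a). For $z\ge\tau'$ we have $z\ge K$, so (3) and (6) give
$$w(b',z)=g(P',z)\le g(P,z)+\rho z\ln(P'/P)\le w(b,z)+\rho z\ln(P'/P).$$

Now let $z=K'$. Case 1 has just been covered. In Case 3, $\Delta(K')=-\kappa(P'-P)\le0$. In Case 2, use $P'\ge P+K'$ and then (2) with $a=P/K'$:
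$$\Delta(K')=K'-\kappa(P'-K')-P\le K'-(1+\kappa)P\le\rho K'\ln\Big(1+\frac{K'}P\Big)\le\rho K'\ln\frac{P'}{P}.$$
**Q.E.D.**

The functions $w$ have kinks and flat parts, which I now remove. I use the theorem of Ibragimov (1956) that the convolution of a unimodal density with a log-concave density is unimodal. For $\sigma>0$, let $Z=e^{\sigma\xi-\sigma^2/2}$, where $\xi$ is standard normal. Note that $\mathbb EZ=1$.

**Lemma 5.** *Take any costs and any functions $w$, with $w(\emptyset,\cdot)=0$, that have properties (a)–(c) of Lemma 3. Let types be uniform, and set*
$$v(b,t)=c(b)+\mathbb E\,w(b,zZ),\qquad z=\frac t{1-t},$$
*extended by continuity to $t=1$. Then Assumptions 1 and 2 hold.*

**Proof of Lemma 5.** Fix $b\subsetneq b'$ and write $\tilde\Delta(z)=\mathbb E\,\Delta(zZ)$. For $z>0$ its derivative is
$$\tilde d(z)=\mathbb E\,[Z\,d(zZ)]=\mathbb E\,d\big(ze^{\sigma\xi+\sigma^2/2}\big).$$
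This is positive, since (a) and (b) imply that $d>0$ on a set of positive measure. So the upgrade value $c(b'\setminus b)+\tilde\Delta(z)$ is strictly increasing, and by (a) it is non-negative. Its derivative in $t$ is $(1+z)^2\tilde d(z)$. This has a finite limit as $z\to0$. It tends to $0$ as $z\to\infty$, because $d$ has bounded support and $\xi$ has Gaussian tails. Hence the upgrade value is continuously differentiable on $[0,1]$.

As a function of $\ln z$, $\tilde d$ is the convolution of $u\mapsto d(e^u)$ with a normal density. It is quasi-concave: apply Ibragimov's theorem to the truncations $d(e^u)\mathbf 1_{u\ge-R}$ and let $R\to\infty$. It is also real-analytic, positive, and tends to zero as $z\to\infty$, so it is constant on no interval. Thus, for some $z_0\ge0$, it rises strictly on $(0,z_0)$ and falls strictly on $(z_0,\infty)$.

We have $\pi_{b,b'}(t)=\tilde\Delta(z)/(1+z)$. Its derivative has the sign of
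$$H(z)=(1+z)\tilde d(z)-\tilde\Delta(z).$$
Since $H'=(1+z)\tilde d'$, the function $H$ also rises strictly up to $z_0$ and falls strictly afterwards. Moreover $H(0+)=\tilde d(0+)-\Delta(0)\ge0$, with strict inequality if $z_0=0$. Finally, $H$ is negative somewhere, because $\pi_{b,b'}$ is positive for large $z$ and tends to zero. So $H$ is positive up to a single zero and negative beyond it. **Q.E.D.**

It remains to choose the parameters. Let $\gamma=\sqrt{(\ln n)/n}$ and $x_i=e^{\gamma i}/\gamma$. Define $\hat\mu\in[\mu,1]$ by
$$1/\hat\mu-1=(1-\gamma)(1/\mu-1),$$
and carry out the construction with $\hat\mu$ in place of $\mu$. Apply Lemma 5 with $\sigma$ so small that $\mathbb E\min\{Z,1\}\ge1-\gamma^2$.

*Nested menus.* By (6), Lemma 4 and $\mathbb EZ=1$, we have $\pi_{\emptyset,b}(t)\le1$, and $\pi_{b,b'}(t)\le\rho(\hat\mu)\ln(P'/P)$ for non-empty $b$. Lemma 1(b) gives
$$\pi^{\rm nest}\le1+\rho(\hat\mu)\ln\frac{x_1+\dots+x_n}{x_1}\le\rho(\hat\mu)\,\gamma n+1+\ln n. \tag{7}$$

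*Separate sales.* Price product $i$ at $c_i+(1-\gamma)x_i$. The margin is exactly $\mu$. A bundle of weight $P$ gives the firm a profit of $(1-\gamma)P$. By (6), it gives the customer a surplus of at most $\gamma P$.

A customer with $z\ge x_i$ can get a surplus of at least $(1-\gamma^2)x_i-(1-\gamma)x_i=\gamma(1-\gamma)x_i$ from product $i$ alone. The bundle she chooses therefore has $P\ge(1-\gamma)x_i$, and it yields a profit of at least $(1-\gamma)^2x_i$. Such customers have mass $1/(1+x_i)$. With $x_0=0$,
$$\pi(\mathcal M)\ge(1-\gamma)^2\sum_{i=1}^n\frac{x_i-x_{i-1}}{1+x_i}. \tag{8}$$
Each term of the sum is at least $(1-e^{-\gamma})/(1+\gamma)\ge\gamma(1-\gamma)^2$. Hence $\pi(\mathcal M)\ge(1-\gamma)^4\gamma n$.

Evaluating (1) at the maximizer for $\hat\mu$, which is below 1, shows that $\rho(\hat\mu)\le\rho(\mu)+\gamma/(\mu\ln2)$. Combining this with (7),
$$\frac{\pi^{\rm nest}}{\pi(\mathcal M)}\le\frac1{(1-\gamma)^4}\Big(\rho(\mu)+\frac{\gamma}{\mu\ln 2}+\frac{1+\ln n}{\gamma n}\Big)=\rho(\mu)+O\Big(\sqrt{\tfrac{\ln n}{n}}\Big).$$
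This proves part (ii) and the theorem. **Q.E.D.**

## 5 Discussion

### 5.1 Discussion of the Assumptions

**Monotonicity:** Assumption 1 is the single-crossing condition of Maskin and Riley (1984), imposed on nested pairs of bundles. Ghili uses this type of condition for his result on tariffs, and Yang (2025) uses it for nested bundling. It covers more pairs than the condition in Ghili's pure-bundling theorem. The examples in part (ii) satisfy both conditions, but I prove part (i) only under Assumption 1.

**Quasi-concavity:** Part (i) does not use it, while the markets in part (ii) satisfy it for every upgrade. Single-peaked profits are central to the sales-volume characterizations, but they do not improve the share that nested menus can guarantee across all $n$.

**Margins and combined purchases:** Neither can be dropped. The next result gives the asymptotically exact share when either one is. Let
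$$W_n=\binom n{\lfloor n/2\rfloor},$$
which is of order $2^n/\sqrt n$.

**Proposition 1.** *Under Assumptions 1 and 2, $\pi^{\rm nest}\ge\pi(\mathcal M)/W_n$ for every menu, whether or not customers can combine entries. Conversely, in each of the following settings there are markets satisfying both assumptions, and deterministic menus with positive profit, such that $\pi^{\rm nest}\le(1+o(1))\,\pi(\mathcal M)/W_n$ as $n\to\infty$:*

*(a) costs are zero, but each customer may buy only one entry;*

*(b) customers can combine entries, but costs are positive and margins are unrestricted.*

The proof is in the appendix. Setting (a) is the usual one in mechanism design. With zero costs, then, the customers' ability to combine offers raises the worst-case share from about $1/W_n$ to $0.4815\ldots$

### 5.2 Interpretation of the Result

Formula (1) balances two losses. The proof of part (i) builds tiers from the purchases of customers whose profitability differs by a factor $r=1+1/a$. Widely spaced tiers discriminate coarsely, which accounts for the denominator $\ln r$. Closely spaced tiers make the accumulated lower tiers a good substitute for the next one, which accounts for the numerator $1-a/\mu$. With zero costs the best spacing is $r\approx3.8$. Part (ii) shows that in some markets no choice of chain escapes this trade-off.

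Non-additivity is essential to the example. With additive values and Assumption 1, separate prices sell each product to an upper interval of types. The resulting purchases are already nested, so separate sales cannot beat the best nested menu.

### 5.3 Implications for Non-linear Pricing

Each ordering of the products defines a non-linear pricing problem, in which quantity $q$ stands for the first $q$ products. Every nested menu is a tariff for some ordering. Proposition 2 of Ghili (2023) finds the optimal tariff for a given ordering from sales volumes, under monotonicity, quasi-concavity and a no-ties condition.

Theorem 1 measures what this reduction of bundling to non-linear pricing can achieve. With zero costs and monotone upgrades, the optimal tariff for the best ordering earns at least the share $\rho(1)$ of the profit of any menu. No rule for choosing the ordering can guarantee a larger share for all $n$, whether it uses sales volumes or full knowledge of demand. I do not claim that choosing the best-selling upgrade at each step attains the guarantee.

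## 6 Conclusion

When upgrades are monotone in a one-dimensional type and customers can combine offers, the worst-case share that nested bundling earns against menus with margin at least $\mu$ is exactly $\rho(\mu)$. The worst case is approached, as the number of products grows, by regular markets in which the competing strategy is separate sales. Two questions remain open. One is the exact share for a fixed small number of products. The other is whether a constant share survives at zero cost when monotonicity and quasi-concavity are imposed only on the pairs that appear in Ghili's pure-bundling theorem.

## Appendix: Unrestricted Margins and Exclusive Purchases

**Proof of Proposition 1.** The value of $\pi^{\rm nest}$ and both parts of Lemma 1 are unaffected by whether entries can be combined.

*The guarantee.* This part combines a chain decomposition with the upper-envelope argument of Yang (2025). Define the virtual surplus
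$$\phi(b,t)=v(b,t)-c(b)-(1-t)\,\partial_tv(b,t).$$
Let $A(t)$ be the random bundle that type $t$ receives, and $U(t)$ her surplus. As a maximum of finitely many continuously differentiable functions, $U$ is Lipschitz, with $U'(t)=\mathbb E\,\partial_tv(A(t),t)$ almost everywhere. Also $U(0)\ge0$, and the firm's cost of serving type $t$ is at least $c(A(t))$. Integration by parts gives
$$\pi(\mathcal M)\le\int_0^1\max_b\phi(b,t)\,dt.$$

The subsets of an $n$-element set can be partitioned into $W_n$ chains (de Bruijn et al., 1951). Add $\emptyset$ to each chain $\mathcal C$. Since $\phi(\emptyset,t)=0$,
$$\max_b\phi(b,t)\le\sum_{\mathcal C}\max_{b\in\mathcal C}\phi(b,t).$$

For $b\subsetneq b'$ we have $\phi(b',t)-\phi(b,t)=-\pi_{b,b'}'(t)$. By Assumption 2, this has a single zero in $(0,1)$, where it turns from negative to positive. So, outside finitely many types, the maximizer within a chain is unique and increases with $t$. Consequently $\int_0^1\max_{b\in\mathcal C}\phi(b,t)\,dt$ is a sum of the form in Lemma 1(a), and it is at most $\pi^{\rm nest}$. Summing over the chains gives the guarantee.

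*The examples.* Let $n$ be large and $L=\lfloor n^{1/3}\rfloor$. Call a bundle *small* if $|b|\le\lfloor n/2\rfloor$, *large* if $|b|>\lfloor n/2\rfloor+L$, and *medium* otherwise. List the medium bundles as $a_1,\dots,a_J$ in order of weakly increasing size. Since $L=o(\sqrt n)$, we have $J=(1-o(1))LW_n$. Define
$$X(b)=\frac{|b|}n\ \text{ for small }b,\qquad X(a_j)=n^j,\qquad X(b)=n^J+\frac{|b|}n\ \text{ for large }b.$$

Let $w(b,z)=\min\{z,X(b)\}$, and give all products the same cost $C\ge0$. The function $X$ is strictly increasing under inclusion. So for each $b\subsetneq b'$ we have $\Delta(0)=0$, and $d$ is the indicator of the non-empty interval $[X(b),X(b'))$. Lemma 5 therefore yields a market satisfying Assumptions 1 and 2. Put $\gamma=1/n$ and choose $\sigma$ so that $\mathbb E\min\{Z,1\}\ge1-\gamma^2$.

Every upgrade satisfies $\pi_{b,b'}(t)\le\min\{1,X(b')-X(b)\}$. Along a strictly increasing chain, the steps between small bundles contribute at most 1 in total, as do the steps between large bundles. There are at most $L+1$ other steps. By Lemma 1(b), $\pi^{\rm nest}\le L+3$.

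Now offer each $a_j$ at the price $c(a_j)+(1-\gamma)n^j$. In setting (a), take $C=0$. In setting (b), take $C>n^J+1$. Any two medium bundles overlap, so a customer who buys several entries pays for a duplicate product, and her surplus is at most $n^J+1-C<0$. In both settings, then, each customer buys at most one entry. The argument leading to (8), with $X$ in place of $P$, gives
$$\pi(\mathcal M)\ge(1-\gamma)^2\sum_{j=1}^J\frac{n^j-n^{j-1}}{1+n^j}\ge(1-\gamma)^2\,\frac{n-1}{n+1}\,J=(1-o(1))\,LW_n.$$
Since $L\to\infty$, we conclude that $\pi^{\rm nest}/\pi(\mathcal M)\le(1+o(1))/W_n$. **Q.E.D.**
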